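# How Uniform Can Feature Learning Be? Limits of SAM Flow and Upsampling in Linear Attention with Aligned Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

How much simplicity bias (SB) can be removed by changing the optimizer, and how much by changing the data? Gangavarapu et al. (2026) measure SB through the entropy of feature learning times in multi-head linear attention. They show that a one-head approximation of sharpness-aware minimization (SAM) lowers SB, and propose upsampling as a substitute. We find the limits of both methods in their model, for continuous-time population training with long contexts, from small equal weights that align one head with each feature.

For covariance eigenvalues $\lambda_j\propto j^{-\alpha}$, any reduction of SB by the exact SAM flow vanishes as the dimension grows, whatever the ratio of the radius to the vanishing initialization. Upsampling, by contrast, can remove SB entirely. For every simple spectrum we characterize the least replication factor that does so. In high dimension it tends to
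$$1+\frac{\pi}{\tan\psi-\psi},\qquad \cos\psi=\frac{2\alpha}{1+\alpha},$$
when $\alpha<1$, and to infinity when $\alpha\ge1$. Below this factor, every sign-symmetric curriculum retains a constant SB in early feature learning. For $\alpha>1$, the least SB attainable with factor $K$ in high dimension is $K^{-2/(3(\alpha-1))}$, up to logarithms.

## 1 Introduction

Gradient descent (GD) learns the features of in-context linear regression one after another, starting with the strongest (Zhang et al., 2025). Gangavarapu et al. (2026) quantify this bias by the entropy of the learning times. They prove that a first-order, one-head model of SAM has strictly larger entropy than GD. They then upsample difficult examples to imitate SAM, and report gains for language models. Their inequality comes without a margin, and their evidence for upsampling is empirical. Two questions remain: *how much SB can SAM remove when its radius is tuned freely? How many copies of an example must we allow before all features are learned together?*

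In this work, we answer both questions for the population flows with long contexts and aligned heads. All heads train at once, and SAM is not Taylor-expanded. Our first result is a lower bound for SAM on power-law spectra. In high dimension, all but a vanishing fraction of the features are learned at asymptotically their GD times, uniformly in the ratio of radius to initialization.

We then show that upsampling can do much more than imitate SAM. The replication factor needed for simultaneous learning is a maximal gain–loss ratio, and the cheapest rule replicates a single cluster of examples. This factor stays bounded as the dimension grows exactly when $\alpha<1$. Duplication suffices for $\alpha\le0.12$. The matching lower bound, stated for small learning thresholds, covers all sign-symmetric rules, including those that adapt during training.

## 2 Related work

**Theory of Linear Attention.** Zhang et al. (2025) describe the stagewise dynamics of multi-head linear attention through an alignment ansatz. Aligned heads form a diagonal network of depth three. Berthier (2023) and Pesme and Flammarion (2023) characterize incremental learning in diagonal networks of depth two. In their description, features with equal initial correlations leave the origin together. Lemma B.1 is the mirror-flow identity familiar from this literature (see also Woodworth et al., 2020).

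Our work uses that identity to prove lower bounds against arbitrary changes of the example weights over time.

**SAM and Simplicity Bias.** Nguyen et al. (2024) and Springer et al. (2024) show that SAM (Foret et al., 2021) balances an easy feature against a hard one. Moon et al. (2026) show that its normalization can favor minor coordinates in diagonal networks. The closest result is Theorem 4.4 of Gangavarapu et al. (2026), in which each head receives the whole perturbation.

Our work treats many heads that share one perturbation.

**Reweighting.** Nguyen et al. (2024) match the normalized gradient of one SAM step by amplifying a slow feature. Zhao and Thrampoulidis (2026) show that one particular class weighting brings all learning times within a factor $\sqrt2$ in an unconstrained-features model. The duality between bounded density ratios and gain–loss ratios is due to Bernardo and Ledoit (2000), in asset pricing.

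Our work optimizes over rules. We show that this duality governs the whole training trajectory, and we evaluate the resulting threshold.

## 3 Preliminaries

**Data Model.** Let $d\ge2$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1>\dots>\lambda_d=1$. The *power law* with exponent $\alpha>0$ is $\lambda_j=(d/j)^\alpha$. A prompt has a task $w\sim\mathcal N(0,I)$, an independent query $x\sim\mathcal N(0,\Sigma)$, and the label
$$y=w^\top x=\sum_jz_j,\qquad z_j=w_jx_j .$$
The $z_j$ are independent and symmetric, with $\mathbb Ez_j^2=\lambda_j$ and $\mathbb Ez_j^4=9\lambda_j^2$. A *linear form* is a variable $\sum_ja_jz_j$. For random variables we write $\|X\|=(\mathbb EX^2)^{1/2}$ and $X_\pm=\max(\pm X,0)$.

**Multi-Head Linear Self-attention.** There are $d$ rank-one heads. In the long-context limit, the context average of label times input is $\Sigma w$, so the prediction is
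$$\hat y=\sum_{j=1}^dv_j\,(k_j^\top\Sigma w)(q_j^\top x).$$

**Upsampling Rules.** A *rule with factor $K$* is a measurable weight $f(w,x)\in[1,K]$ that is invariant under each sign change $(w_j,x_j)\mapsto(-w_j,-x_j)$. Every weight in $[1,K]$ computed from the losses of aligned proxy models is such a rule. Training uses the loss $\mathcal L=\mathbb E_f(y-\hat y)^2$, where $\mathbb E_fX=\mathbb E[fX]/\mathbb Ef$. For $X\ge0$,
$$\mathbb EX/K\le\mathbb E_fX\le K\,\mathbb EX. \tag{1}$$
A *curriculum* is a rule that varies measurably with time. Since the flow is deterministic, this includes rules that react to the current model.

**Aligned Heads.** We initialize $v_j=\varepsilon$ and $k_j=q_j=\varepsilon e_j$. Time is scaled so that GD is the flow $\varepsilon\dot\Theta=-\frac12\nabla\mathcal L$ on all weights $\Theta$. When $k_j=q_j=v_je_j$ for all $j$, the residual is
$$R=y-\hat y=\sum_j(1-p_j)z_j,\qquad p_j=\lambda_jv_j^3 .$$
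Sign invariance gives $\mathbb E_f[Rw_ix_j]=0$ for $i\ne j$. Alignment is therefore preserved exactly, and GD becomes
$$\varepsilon\dot v_j=\lambda_jv_j^2g_j,\qquad g_j=\mathbb E_f[Rz_j]. \tag{2}$$

**Learning Times and Simplicity Bias.** Fix a threshold $c\in(0,1)$ with $\lambda_1\varepsilon^3<c$. As in Assumption 4.3 of Gangavarapu et al. (2026), the learning time $t_j$ is the first time that $p_j=c$. We measure the distance of their entropy from its maximum:
$$\mathrm{SB}=\log d+\sum_j\pi_j\log\pi_j,\qquad \pi_j=\frac{t_j}{\sum_it_i}.$$
We set $\mathrm{SB}=\infty$ if some feature is never learned.

On the original data, $g_j=\lambda_j(1-p_j)$, so $t_j\to\gamma_j:=\lambda_j^{-2}$ as $\varepsilon\to0$. For the power law, $\gamma_j=(j/d)^{2\alpha}$. A Riemann sum shows that the SB of GD tends, as $d\to\infty$, to
$$B(\alpha)=\log(1+2\alpha)-\frac{2\alpha}{1+2\alpha}>0 .$$

## 4 Analyzing the Limits of SAM

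We first derive the small-initialization dynamics of SAM, and then compare its learning times with those of GD.

### 4.1 ODE Dynamics with All Heads Active

The SAM flow on the original data is
$$\varepsilon\dot\Theta=-\tfrac12\nabla\mathcal L\big(\Theta+\rho\,\nabla\mathcal L/|\nabla\mathcal L|\big),\qquad \rho=\sqrt3\,\kappa\varepsilon .$$
Gangavarapu et al. (2026) require $\kappa<1/2$. We allow every $\kappa>0$. The useful coordinate is $s_j=\varepsilon/(\lambda_j^2v_j)$, the time that GD would still need for feature $j$.

**Lemma 4.1 (Limiting SAM dynamics).** *Let $\sigma_j=\gamma_j/\kappa$, and consider*
$$\dot s_j=-\Big(1-\frac b{s_j}\Big)^2,\qquad b=\Big(\sum_{i:\,s_i>0}\frac{\sigma_i^2}{s_i^4}\Big)^{-1/2},\qquad s_j(0)=\gamma_j, \tag{3}$$
*where $s_j$ is stopped at the time $t_j^0\in(0,\infty]$ at which it reaches zero. The positive coordinates stay strictly ordered and reach zero one at a time. For fixed $\Sigma,\kappa,c$, the SAM learning times converge to $t_j^0$ as $\varepsilon\to0$.*

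### 4.2 SAM Keeps the Simplicity Bias of GD

Equation (3) offers two ways to equalize learning. A constant $b$ would gather the later features at $s=b$, and a large $b$ would accelerate them. The next theorem shows that normalization prevents both from having a macroscopic effect.

**Theorem 4.2 (No radius ratio helps).** *Consider the power law with any $\alpha>0$. There is a sequence $\zeta_d\to0$, depending only on $\alpha$, such that for every $\kappa>0$ and $c\in(0,1)$,*
$$\max_j\big|\min(t_j^0,1)-(j/d)^{2\alpha}\big|\le\zeta_d,\qquad \liminf_{\varepsilon\to0}\mathrm{SB}\ge B(\alpha)-\zeta_d .$$

Both proofs are in Appendix A. The ratio $\kappa$ may grow arbitrarily fast with $d$.

> ***Remark.*** In the one-head ODE of Gangavarapu et al. (2026), every ratio $t_j^{\rm SAM}/t_j^{\rm GD}$ tends to $-\log(1-2\kappa)/(2\kappa)$ as $\varepsilon\to0$, so the entropy margin vanishes. Theorem 4.2 shows that exact perturbations, interacting heads and larger $\kappa$ do not restore a margin in high dimension.

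## 5 The Limits of the Data-centric Approach

We now train with GD on upsampled data. The proofs are in Appendix B.

### 5.1 The Exact Cost of Uniform Learning

Define
$$\mathcal V=\Big\{\sum_ja_jz_j:\ \sum_j\frac{a_j}{\lambda_j}=0\Big\},\qquad K(\Sigma)=\max_{V\in\mathcal V\setminus\{0\}}\frac{\mathbb E(yV)_+}{\mathbb E(yV)_-}.$$
No nonzero $V\in\mathcal V$ is proportional to $y$, so the denominator is positive. The maximum exists by compactness.

**Theorem 5.1 (Exact replication threshold).** *Fix $\Sigma$.*

*(a) If $K\ge K(\Sigma)$, there are a fixed rule with factor $K$ and a time $T>0$ such that $t_j=T+O(\sqrt\varepsilon)$ for all $j$ and each fixed $c\in(0,1)$. In particular, $\mathrm{SB}\to0$ as $\varepsilon\to0$. For $K=K(\Sigma)$, the rule has weight $K$ on $\{yV^*<0\}$ and weight $1$ elsewhere, where $V^*$ is a maximizer.*

*(b) If $1\le K<K(\Sigma)$, there is $\delta>0$ such that every curriculum with factor $K$ has $\mathrm{SB}\ge\delta$, provided $c\le\delta$ and $\lambda_1\varepsilon^3\le\delta c$.*

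The conditions in (b) say that $t_j$ marks the end of early training and that the initialization lies well below this mark. In that regime, adapting the weights over time does not lower the required factor.

### 5.2 A Phase Transition at $\alpha=1$

Let
$$K_\alpha=1+\frac{\pi}{\tan\psi-\psi},\qquad\psi=\arccos\frac{2\alpha}{1+\alpha},$$
for $\alpha<1$, and let $K_\alpha=\infty$ for $\alpha\ge1$.

**Theorem 5.2 (Dimension-free threshold).** *Consider the power law with exponent $\alpha>0$.*

*(a) $K(\Sigma)\to K_\alpha$ as $d\to\infty$.*

*(b) If $1\le K<K_\alpha$, there is $\delta=\delta(\alpha,K)>0$ such that every curriculum with factor $K$ has $\mathrm{SB}\ge\delta$, provided $d\ge1/\delta$, $c\le\delta$ and $\lambda_1\varepsilon^3\le\delta c$.*

Part (b) does not follow from Theorem 5.1. A curriculum could give up on $o(d)$ features and use their heads to reshape the residual. The proof shows that this cannot move the threshold.

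| $\alpha$ | 0.1 | 0.25 | 0.5 | 0.9 | $\ge1$ |
|---|---|---|---|---|---|
| SB of GD, $B(\alpha)$ | 0.016 | 0.072 | 0.193 | 0.387 | $>0.43$ |
| Critical factor $K_\alpha$ | 1.78 | 3.78 | 12.3 | 262 | $\infty$ |

For example, at $\alpha=1/2$ the GD times range over a factor of $d$. Weights between 1 and 13 nevertheless equalize them for all large $d$.

Beyond the transition, the remaining bias obeys a scaling law.

**Theorem 5.3 (Optimal trade-off).** *For the power law with $\alpha>1$, there is $C=C(\alpha)$ such that the following hold for every $K\ge C$ and all $d\ge d_0(\alpha,K)$.*

*(a) Some fixed rule with factor $K$ has $\lim_{\varepsilon\to0}\mathrm{SB}\le CK^{-2/(3(\alpha-1))}$.*

*(b) If $c\le1/2$ and $\lambda_1\varepsilon^3\le c/8$, every curriculum with factor $K$ has $\mathrm{SB}\ge C^{-1}(K^{2/3}\log^3K)^{-1/(\alpha-1)}$.*

## 6 Conclusion

For aligned linear attention on power-law data, the SAM flow does not lower the SB of GD in high dimension. Bounded upsampling removes it exactly when $\alpha<1$, at an explicit cost. These results concern learning times of population flows. They do not cover random initialization, finite step sizes or test error. The optimal rule also uses $\Sigma$, and it is open how closely loss clustering approaches it.

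## A Proofs of Theorems for SAM

Call feature $j$ *pending* at time $t$ if $t<t_j^0$. The *leader* is the pending feature of least index. Set $b=0$ once none is pending.

### A.1 The Limiting Flow: Proof of Lemma 4.1

All pending coordinates solve the same scalar ODE, so they stay ordered. If $\ell$ is the leader, then
$$b\le s_\ell^2/\sigma_\ell. \tag{4}$$
Once $s_\ell\le\sigma_\ell$, the right side of (3) is $(2/\sigma_\ell)$-Lipschitz on $s\ge s_\ell$. Hence the other coordinates are still positive when $s_\ell$ reaches zero.

Put $h_j(v)=\lambda_j^2v^2(1-\lambda_jv^3)$ and $h=(h_j(v_j))_j$. The SAM perturbation preserves alignment, and the exact flow is
$$\varepsilon\dot v_j=h_j(\tilde v_j),\qquad\tilde v_j=v_j-\kappa\varepsilon\,h_j(v_j)/|h| .$$
Until all features are learned, $h\neq0$, and each $v_j$ is nondecreasing and stays below its equilibrium $\lambda_j^{-1/3}$. Moreover,
$$\dot s_j=-(\tilde v_j/v_j)^2(1-\lambda_j\tilde v_j^3).$$

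Suppose inductively that $h_j(v_j)\le\varepsilon^3$ from now on for all $j<\ell$. The equations for $(s_j)_{j\ge\ell}$ then converge to (3), uniformly on compact subsets of the positive orthant. By Grönwall's inequality, the solutions converge on compact time intervals before $t_\ell^0$. This finishes the proof if $t^0_\ell=\infty$.

Otherwise, stop shortly before $t_\ell^0$, at a time when $v_\ell\ge A\varepsilon$ for a large constant $A\ge2\kappa$. From then on $\tilde v_\ell\in[v_\ell/2,v_\ell]$, so $\varepsilon\dot v_\ell\ge h_\ell(v_\ell)/4$. Thus $p_\ell$ reaches $c$ within time $O(1/A)$. After a further time $O(\varepsilon\log(1/\varepsilon))$, we have $h_\ell(v_\ell)\le\varepsilon^3$ permanently. Since $|\tilde v_j-v_j|\le\kappa\varepsilon$, the later $s_j$ have bounded speed during this period. Letting $\varepsilon\to0$ and then the stopping time tend to $t_\ell^0$, with $A\to\infty$, completes the induction. ∎

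### A.2 Learning Times: Proof of Theorem 4.2

Write $t_j$ for $t_j^0$. It suffices to treat an arbitrary sequence $\kappa=\kappa_d$ as $d\to\infty$.

**Step 1: $\int_0^1b^2\,dt\to0$.** Let $\mu(dt)=b^2dt$. Any positive solution of $\dot s=-(1-b/s)^2$ satisfies $\frac{d}{dt}s^3=-3(b-s)^2$. Since $b^2\le2(b-s)^2+2s^2$, while it stays positive,
$$\mu[t,t+h]\le\tfrac23s(t)^3+2h\,s(t)^2. \tag{5}$$
Suppose that $\mu[0,1]\ge7\eta$ along a subsequence, with $\eta>0$ fixed. Constants in this step depend only on $\eta$ and $\alpha$.

*Choice of a time.* Take $\delta>0$ so small that $3\gamma_{\lceil\delta d\rceil}^2\le\eta$ for large $d$. There is $t^*\in[0,1]$ such that:

1. $\mu(I)\ge\eta|I|$ for every interval $I\subset[0,2]$ containing $t^*$;
2. feature $\lceil\delta d\rceil$ is no longer pending at $t^*$;
3. $\mu[t^*,1]\ge\eta$.

Indeed, the times violating 1 are covered by relatively open intervals with $\mu(I)<\eta|I|$. Any finite family of intervals has a subfamily with the same union and overlap at most two. So these times have $\mu$-measure at most $4\eta$. The times violating 2 have measure at most $\eta$ by (5), and those violating 3 have measure at most $\eta$. Let $\ell$ be the leader at $t^*$.

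*Spacing at $t^*$.* Solve the scalar ODE backward from any value $s(t^*)\in(0,s_d(t^*)]$. By property 1 and (5), at time $t^*-h$ either $s^2\ge\eta/4$ or $s^3\ge3\eta h/4$. Hence $\int_0^{t^*}s^{-2}\le C$. The variational equation for $s^3$ gives
$$\Big|\log\frac{\partial\, s(0)^3}{\partial\, s(t^*)^3}\Big|\le2\int_0^{t^*}\frac{|s-b|}{s^2}\le2\Big(\int_0^{t^*}|\dot s|\Big)^{1/2}\Big(\int_0^{t^*}s^{-2}\Big)^{1/2}\le C .$$
Initially, $\gamma_{j+1}^3-\gamma_j^3\asymp1/d$ for $j\ge\delta d$. Every backward solution stays above $s_{\ell-1}$, so values in $(0,s_\ell(t^*)]$ come from $(\gamma_{\ell-1},\gamma_\ell]$. Therefore, at time $t^*$,
$$s_\ell^3\le C/d,\qquad s_{j+1}^3-s_j^3\asymp1/d\quad(j\ge\ell). \tag{6}$$
If $\ell\ge d-1$, then (5) applied to $s_d$ contradicts property 3. So $\ell+2\le d$.

*The next three features finish quickly.* Put $D=d^{-1/3}$. Property 1 and (5), applied to $s_{\ell+2}$, show that $[t^*,t_{\ell+2}]$ has length and $\mu$-measure at most $C/d$. On this interval, as long as both features involved are pending, the gaps in (6) for $j=\ell,\ell+1$ change by at most
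$$C\int D(b+D)\,dt\le CD/d=o(1/d).$$
Put $n=\ell+1$. It follows that $s_n(t_\ell)\ge D/C$, that $s_{n+1}\ge D/C$ on $[t_\ell,t_n)$, and that $t_n-t_\ell\le C/d$.

*Feature $n$ cannot finish so quickly.* Write $\sigma=\sigma_n$. By (4), once $n$ leads, its speed is at most one whenever $s_n\le2\sigma$. Thus $\min(2\sigma,D/C)\le C/d$, which forces $\sigma\le C/d$. In particular, $s_n(t_\ell)>2\sigma$. Since $n\ge\delta d$, all $\sigma_j$ are at most $C\sigma$. So when $s_n\in[\sigma,2\sigma]$,
$$\frac b{s_n}=\frac{s_n}{\sigma}(1+e)^{-1/2},\qquad e=\frac{s_n^4}{\sigma^2}\sum_{j>n}\frac{\sigma_j^2}{s_j^4}\le\omega:=C\sigma^4d^{7/3}\le1 .$$
On $[\sigma,(1+\omega)\sigma]$, the speed of $s_n$ is therefore at most $\omega^2$. Crossing this interval takes time at least $\sigma/\omega\ge d^{2/3}/C$, a contradiction.

**Step 2: no feature is early.** Choose $L=L_d\to0$ so slowly that $\int_0^1(2b/L+b^2/L^2)\,dt\le L$. Until $s_j$ falls to $L$, it differs from $\gamma_j-t$ by at most $L$. Afterwards it stays in $[0,L]$. Hence
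$$|s_j(t)-(\gamma_j-t)_+|\le2L\qquad(0\le t\le1), \tag{7}$$
and $\min(t_j,1)\ge\gamma_j-2L$.

**Step 3: features do not accumulate near zero.** Define the overdue weight and its scale by
$$Z(t)=\sum_{j:\ \gamma_j\le t<t_j}\sigma_j^2,\qquad\bar Z=d/\kappa^2 .$$
Then $Z\le\bar Z$. Uniformly over intervals $J\subset[0,1]$,
$$\bar Z^{-1}\sum_{\gamma_j\in J}\sigma_j^2=\frac1{2\alpha}\int_Jt^{1+1/(2\alpha)}dt+o(1). \tag{8}$$
We claim that $\sup_{[0,1]}Z=o(\bar Z)$. Otherwise, pass to a subsequence and let $t^*$ maximize $e^{-t}Z(t)$ on $[0,1]$, so that $Z(t^*)\gtrsim\bar Z$.

By (8), there is a constant $h_0>0$ such that some feature with $\gamma_j\le t':=t^*-h_0$ is pending at $t^*$. Let $i$ be the largest index with $\gamma_i\le t'$. It is also pending at $t^*$, and
$$Z(t')\le e^{-h_0}Z(t^*). \tag{9}$$
Put $h=\sqrt L$. For pending $j$, let $\xi_j=b/s_j$ and $\theta_j=b\sigma_j/s_j^2$. All sums below run over pending features. We have $\sum_j\theta_j^2=1$ and $b^2\theta_j^2=\sigma_j^2\xi_j^4$.

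*An upper bound on $b$ near $t'$.* By (7), $\int_{t'}^{t^*}(1-\xi_i)^2\le s_i(t')\le2L$. Together with Lemma C.1 and Markov's inequality, this gives a time $\tau_1\in[t',t'+h]$ at which
$$\xi_i=1+o(1),\qquad\sum_{j\le i}(\theta_j-\sigma_j/s_j)^2=o(1).$$
For $j\le i$ we have $\xi_j\ge\xi_i\ge1/2$, so
$$|\theta_j-\sigma_j/b|=(\sigma_j/b)\,|\xi_j^2-1|\le3\,|\theta_j-\sigma_j/s_j| .$$
These features are all counted in $Z(t')$. Hence $\sum_{j\le i}\theta_j^2\le Z(t')/b^2+o(1)$.

For $j>i$ we have $\xi_j\le2$. If also $\gamma_j\ge t'+2h$, then (7) gives $\xi_j\le4L/(h-2L)=o(1)$. By (8), $b^2\sum_{j>i}\theta_j^2=o(\bar Z)$. Altogether,
$$b(\tau_1)^2\le Z(t')+o(\bar Z).$$

*A lower bound on $b$ near $t^*$.* Let $k\ge i$ be the largest index with $\gamma_k\le t^*-h$. By (7) and Markov's inequality, $\xi_i$ and $\xi_k$ are both $1+o(1)$ at some $\tau_2\in[t^*-h,t^*]$. Using (8),
$$b(\tau_2)^2\ge\xi_k^4\sum_{j\le k}\sigma_j^2\ge Z(t^*)-o(\bar Z).$$
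At both times $b=(1+o(1))s_i$, and $s_i$ is nonincreasing. So $Z(t^*)\le Z(t')+o(\bar Z)$, contradicting (9). This proves the claim.

If $\min(t_j,1)>\gamma_j+\zeta$ for a constant $\zeta>0$, then (8) gives $Z(\gamma_j+\zeta)\gtrsim\bar Z$. With Step 2, the claim therefore proves the first assertion.

**Step 4: entropy.** Apart from the last $o(d)$ features, $t_j=\gamma_j+o(1)$ uniformly. These times have entropy $H=\log d-B(\alpha)+o(1)$. A mixture of disjointly supported laws with entropies $H$ and $H'$ has entropy at most $\log(e^H+e^{H'})$. Whatever finite values the remaining times take, the total entropy is thus at most $\log(e^H+o(d))=H+o(1)$. Lemma 4.1 gives the second assertion. ∎

## B Proofs of Theorems for Upsampling

### B.1 Preliminary Identities

**Lemma B.1 (Loss budget).** *For every curriculum, (2) has a global positive solution, and*
$$m_j(t):=\int_0^tg_j=\frac{1-\varepsilon/v_j(t)}{\lambda_j},\qquad\int_0^t(1-p_j)g_j\le\frac1{\lambda_j}+\frac{\varepsilon^3}2\le2, \tag{10}$$
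$$\int_0^\infty\mathbb E_fR^2\,dt\le\operatorname{Tr}\Sigma^{-1}+\frac{d\varepsilon^3}2\le2d. \tag{11}$$

*Proof.* The first identity is (2), integrated. The positive function $\Phi_j=\varepsilon/(\lambda_jv_j)+\varepsilon v_j^2/2$ satisfies $\dot\Phi_j=-(1-p_j)g_j$, and $\sum_j(1-p_j)g_j=\mathbb E_fR^2$. This gives the inequalities. Since $\sum_j\Phi_j$ is nonincreasing, $v$ stays in a compact subset of $(0,\infty)^d$. ∎

By (1), $\mathbb E_fR^2\ge(1-c)^2/K$ until the last feature is learned, so all $t_j$ are finite.

For a set of features $G$, write $|a|_G^2=\sum_{j\in G}a_j^2/\lambda_j$. Cauchy–Schwarz, applied to $R$ and $\sum_Gg_jz_j/\lambda_j$, gives
$$|g|_G^2\le\Gamma\,\mathbb E_fR^2 \tag{12}$$
whenever $\mathbb E_fX^2\le\Gamma\|X\|^2$ for all linear forms $X$. By (1), we may take $\Gamma=K$.

Finally, $\mathcal V$ consists of the linear forms orthogonal to $u=\sum_jz_j/\lambda_j^2$. For the power law with $\alpha<1$,
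$$\operatorname{corr}(y,u)^2=\frac{(\sum_j\lambda_j^{-1})^2}{\sum_j\lambda_j\sum_j\lambda_j^{-3}}\longrightarrow\frac{(1-\alpha)(1+3\alpha)}{(1+\alpha)^2}=\sin^2\psi. \tag{13}$$
For $\alpha\ge1$ the limit is zero. Deleting any $o(d)$ coordinates leaves these limits unchanged.

### B.2 Simultaneous Learning: Proof of Theorem 5.1(a)

**Step 1: the rule.** As $f$ ranges over measurable functions of $z$ with values in $[1,K]$, the functionals $V\mapsto\mathbb E[fyV]$ on $\mathcal V$ form a convex set. This set is compact by weak-* compactness. If it missed zero, separation would give $V\in\mathcal V$ with
$$0<\min_f\mathbb E[fyV]=\mathbb E(yV)_+-K\,\mathbb E(yV)_-,$$
contradicting $K\ge K(\Sigma)$.

So some rule has $\mathbb E_f[yV]=0$ on $\mathcal V$. Equivalently, $\mathbb E_f[yz_j]$ is proportional to $1/\lambda_j$. These numbers sum to $\mathbb E_fy^2>0$, so for some $T>0$,
$$\mathbb E_f[yz_j]=\frac1{T\lambda_j},\qquad\mathbb E_fy^2=\frac{\operatorname{Tr}\Sigma^{-1}}T. \tag{14}$$
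If $K=K(\Sigma)$, this $f$ attains the minimum above for $V^*$, which forces the stated form almost surely.

**Step 2: the dynamics.** Let $T_0$ be the first time that some $v_j$ equals $\sqrt\varepsilon$. Before $T_0$, every $p_j$ is $O(\varepsilon^{3/2})$. By (10) and (14),
$$\varepsilon/v_j=1-t\big(1/T+O(\varepsilon^{3/2})\big).$$
Thus $T_0=T+O(\sqrt\varepsilon)$, and all $t_j\ge T_0$ for small $\varepsilon$.

By (14), $\int_0^{T_0}\mathbb E_fR^2=\operatorname{Tr}\Sigma^{-1}+O(\sqrt\varepsilon)$. Only $O(\sqrt\varepsilon)$ of the budget (11) remains. The loss is at least $(1-c)^2/K$ until the last feature is learned, so $\max_jt_j\le T_0+O(\sqrt\varepsilon)$. ∎

### B.3 Lower Bounds: Proof of Theorems 5.1(b) and 5.2(b)

If either statement fails, there is a sequence of counterexamples with $\delta\to0$. In the first case $\Sigma$ is fixed, and in the second $d\to\infty$. Constants may depend on $K$, and on $\Sigma$ or $\alpha$ respectively.

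**Step 1: most times are nearly equal.** Let $T$ be the mean of the $t_j$, and put
$$\eta=(2\delta)^{1/4},\qquad G=\{j:|t_j-T|\le\eta T\},\qquad T_-=(1-\eta)T.$$
Pinsker's inequality gives $\frac1d\sum_j|t_j/T-1|\le\eta^2$, so $|G^c|\le\eta d$. On $[0,T_-]$ the loss is at least $(1-c)^2|G|/K$. Hence $T=O(1)$ by (11).

**Step 2: accumulated gradients.** By (10), $m_j(t_j)=(1-o(1))/\lambda_j$, uniformly in $j$. By Cauchy–Schwarz, (11) and (12),
$$\sum_{j\in G}\frac{(m_j(t_j)-m_j(T_-))^2}{\lambda_j}\le2\eta T\cdot2Kd .$$
Thus $|m(T_-)-\lambda^{-1}|_G=o(1)\sqrt d$. Also $|\lambda^{-1}|_G^2\gtrsim d$, while $|m(T_-)|_G^2\le2KdT_-$. Hence $T_-\gtrsim1$.

Let $V\in\mathcal V$ be supported on $G$ and constant in time, with $\|V\|^2\gtrsim d$. Put
$$W=\sum_{j\notin G}(1-p_j(t))z_j,\qquad S=V+W.$$
The definition of $\mathcal V$ and the inequality in (10) give
$$\int_0^{T_-}\mathbb E_f[RS]\,dt\le o(1)\sqrt d\,\|V\|+2|G^c|=o(1)\|V\|^2 .$$
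Since $\mathbb Ef\le K$, we obtain a contradiction once we choose $V$ so that
$$\mathbb E[fRS]\gtrsim\|V\|^2\qquad\text{for all }t\le T_-. \tag{15}$$
At these times $\|R-y_G-W\|\le c\|y_G\|$, where $y_G=\sum_Gz_j$.

**Step 3: fixed spectrum.** Eventually $G^c$ is empty. Take $V=V^*$, scaled so that $\|V\|^2=d$. Then
$$\mathbb E[fRS]\ge\mathbb E(yV)_+-K\,\mathbb E(yV)_--Kc\|y\|\|V\| .$$
Since $K<K(\Sigma)$ and $c\to0$, this proves (15).

**Step 4: power law.** Let $U$ be the orthogonal projection of $y_G$ onto $u_G=\sum_Gz_j/\lambda_j^2$, and take $V=y_G-U\in\mathcal V$. By (13), $\|S\|\ge\|V\|\asymp\|y_G\|\gtrsim\sqrt d$. Since $\mathbb E[US]=0$,
$$\mathbb E[fRS]\ge(1-o(1))\|S\|^2-(K-1)\,\mathbb E\big((U+S)S\big)_- . \tag{16}$$

If $\alpha\ge1$, then $\|U\|=o(\|V\|)$ by (13). The pointwise bound $((U+S)S)_-\le U^2/4$ gives (15).

If $\alpha<1$, the largest share of the variance of $y_G$ or $u_G$ carried by one coordinate tends to zero. Lyapunov's central limit theorem and convergence of second moments let us couple $(U,V)$, with $L^2$ error $o(\|y_G\|)$, to independent Gaussians with standard deviations $\|y_G\|\sin\psi$ and $\|y_G\|\cos\psi$. The coupling can be taken independent of the coordinates outside $G$. It changes $(U+S)S$ in $L^1$ by at most $o(\|y_G\|)(\|y_G\|+\|W\|)=o(\|S\|^2)$, uniformly in $W$. Lemma C.2 and (16) now give
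$$\mathbb E[fRS]\ge\Big(1-\frac{K-1}{K_\alpha-1}-o(1)\Big)\|S\|^2 ,$$
which proves (15). ∎

### B.4 The Limiting Threshold: Proof of Theorem 5.2(a)

For $\alpha<1$, apply Lemma C.3 and (13). For $\alpha\ge1$, let $U$ be the projection of $y$ onto $u$, and take $V=y-U$. Then $\mathbb E[yV]=\|V\|^2$, whereas $\mathbb E(yV)_-\le\|U\|^2/4=o(\|V\|^2)$. Hence $K(\Sigma)\to\infty$. ∎

### B.5 The Scaling Law: Proof of Theorem 5.3

Constants depend only on $\alpha$.

**Part (a).** Restrict attention to the features $j>\eta d$, with $\eta\le1/2$. For them, the limit in (13) becomes $\sin^2\psi_\eta\asymp\eta^{\alpha-1}$. By Lemma C.3 and $\tan\psi-\psi\ge\psi^3/3$, their threshold is $O(\eta^{-3(\alpha-1)/2})$ for large $d$. It is below $K$ for a suitable $\eta\asymp K^{-2/(3(\alpha-1))}$.

Use the rule of Theorem 5.1(a) for these features. It is independent of the other coordinates, which decouple and keep their limiting times $\gamma_j\le\eta^{2\alpha}$. Applying (12) at $p=0$ to (14) gives
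$$T\ge\frac{\sum_{j>\eta d}\lambda_j^{-3}}{K\sum_{j>\eta d}\lambda_j^{-1}}\gtrsim\frac1K .$$
For large $K$ this exceeds $\eta^{2\alpha}$. So in the limit, $\mathrm{SB}\le\log(d\max_j\pi_j)\le-\log(1-\eta)\le2\eta$.

**Part (b).** Let $\delta=\max(\mathrm{SB},1/d)$. We may assume $\delta\le1/100$. Let $T$ be the mean learning time and $G=\{j:T/2\le t_j\le2T\}$. SB is the average of $r\log r-r+1$ over $r=t_j/T$. This function is nonnegative and exceeds $1/7$ outside $[1/2,2]$, so $|G^c|\le7\delta d$.

At least $7\delta d$ indices $j\le15\delta d$ thus lie in $G$. Hence $\|R\|^2\gtrsim d\,\delta^{1-\alpha}$ on $[0,T/2]$. Lemma C.4 and (11) give
$$T\delta^{1-\alpha}\lesssim K^{2/3}\log K .$$
On the other hand, $m_j(t_j)\ge1/(2\lambda_j)$ by (10). Lemma C.4 allows $\Gamma=C\log^2K$ in (12), so
$$d\lesssim\sum_{j\in G}\frac{m_j(t_j)^2}{\lambda_j}\le2T\int_0^{2T}|g|_G^2\,dt\lesssim Td\log^2K .$$
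Together these give $\delta^{\alpha-1}\gtrsim(K^{2/3}\log^3K)^{-1}$. For large $d$, this forces $\delta=\mathrm{SB}$. ∎

## C Helper Lemmas

**Lemma C.1 (Motion ahead of a pending feature).** *In (3), let feature $i$ be pending on a compact interval $I$ with left endpoint $a$. Let $\theta_j=b\sigma_j/s_j^2$ and $E=\{t\in I:b\ge s_i/2\}$. Then $|I\setminus E|\le4s_i(a)$, and*
$$\int_E\ \sum_{j\le i\text{ pending}}(\theta_j-\sigma_j/s_j)^2\,dt\le72\,s_i(a).$$

*Proof.* Outside $E$ the speed of $s_i$ is at least $1/4$, which gives the first bound.

The function $b$ is continuous between learning times and right-continuous at them. By (4), its left limits there are zero. So $E$ is compact, and every $j\le i$ that is pending somewhere in $E$ has a last such time $\tau_j$. Since
$$\frac{d}{dt}\frac{\sigma_j^2}{s_j}=(\theta_j-\sigma_j/s_j)^2,$$
the integral is at most $\sum_j\sigma_j^2/s_j(\tau_j)$.

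Group the features by the value of $\tau_j$. For a group $A$ with value $\tau$, put $r^2=\sum_A\sigma_j^2$. At time $\tau$,
$$r^2/s_i^4\le\sum_A\sigma_j^2/s_j^4\le b^{-2},$$
so $r\le s_i^2/b\le\min(4b,2s_i)$. By Hölder's inequality, the group contributes at most $r^{3/2}b^{-1/2}\le2r$. The group with $\tau=\max E$ therefore contributes at most $4s_i(a)$.

For any other group, the interval $(\tau,\max_At_j^0)$ lies in $I\setminus E$. On this interval,
$$F=\sum_A\sigma_j^2\min(1/s_j,4/r)$$
rises from at most $2r$ to $4r$, while
$$\dot F\le\sum_{j\in A:\,s_j>r/4}(\sigma_j^2/s_j^2+\theta_j^2)\le17 .$$
So its length is at least $2r/17$. These intervals avoid $E$ and have distinct left endpoints in $E$, so they are disjoint. Their groups contribute at most $17|I\setminus E|\le68s_i(a)$. ∎

**Lemma C.2 (Gaussian gain–loss ratio).** *Let $0<\psi<\pi/2$ and $\beta=(\tan\psi-\psi)/\pi$.*

*(i) If $Y,G$ are centered and jointly Gaussian with correlation $\cos\psi$, then $\mathbb E(YG)_-=\beta\,\mathbb E[YG]$.*

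*(ii) Let $U,V,W$ be independent, where $U,V$ are centered Gaussians with $\|U\|/\|V\|=\tan\psi$, and $\|W\|<\infty$. Then $S=V+W$ satisfies $\mathbb E((U+S)S)_-\le\beta\|S\|^2$.*

*Proof.* For unit variances, polar coordinates give
$$\mathbb E(YG)_-=\frac2\pi\int_0^\psi\sin\phi\,\sin(\psi-\phi)\,d\phi=\frac{\sin\psi-\psi\cos\psi}\pi .$$
This proves (i). It also proves (ii), with equality, when $W=0$.

In general, condition on $W=a$. Averaging over $U$ turns $((U+S)S)_-$ into $S^2h(|S|)$, where $h(s)=\mathbb E(U/s-1)_+$ is decreasing. The law of $|V+a|$ has density proportional to $\cosh(as/\|V\|^2)$ with respect to the law of $|V|$, and this density is nondecreasing in $s\ge0$. Chebyshev's association inequality, under the law of $|V|$ weighted by $s^2$, gives
$$\frac{\mathbb E[(V+a)^2h(|V+a|)]}{\mathbb E(V+a)^2}\le\frac{\mathbb E[V^2h(|V|)]}{\mathbb EV^2}=\beta .$$
Multiply by $\mathbb E(V+a)^2$ and average over $a$. ∎

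**Lemma C.3 (Diffuse spectra).** *Along a sequence of spectra, let $\omega$ be the largest share of the variance of $y$ or $u$ carried by one coordinate. If $\omega\to0$ and $\operatorname{corr}(y,u)\to\sin\psi$ with $0<\psi<\pi/2$, then $K(\Sigma)\to1+1/\beta$, with $\beta$ as in Lemma C.2.*

*Proof.* Rescale so that $\|y\|=\|u\|=1$. Taking $V=y-\mathbb E[yu]u$, the central limit theorem and Lemma C.2(i) give $\liminf K(\Sigma)\ge1+1/\beta$.

For the converse, let $V$ be a maximizer with $\|V\|=1$. Delete the at most $\omega^{-1/2}$ coordinates that each carry more than $\sqrt\omega$ of its variance, and call the resulting forms $y',u',V'$. Then $\|y-y'\|$ and $\|u-u'\|$ tend to zero. By independence and Jensen's inequality,
$$\mathbb E[yV]=\mathbb E[y'V']+o(1),\qquad\mathbb E(yV)_-\ge\mathbb E(y'V')_--o(1),\qquad\mathbb E[u'V']=o(1).$$
Every subsequence has a further subsequence along which $(y',u',V')$ converges, with its second moments, to a Gaussian vector $(Y,U,G)$. Here $G$ is orthogonal to $U$, so either $G=0$ or $\operatorname{corr}(Y,G)\le\cos\psi$. Since $\beta$ increases with $\psi$, Lemma C.2(i) gives $\beta\,\mathbb E[YG]\le\mathbb E(YG)_-$. Therefore
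$$\beta\,\mathbb E[yV]\le\mathbb E(yV)_-+o(1). \tag{17}$$

It remains to bound $\mathbb E(yV)_-$ away from zero. Expanding the fourth moments gives $\mathbb E(yV)^2\ge1$. The exponential moment bound in the proof of Lemma C.4 gives $\mathbb E(yV)^4\le C$. By Hölder's inequality, $\mathbb E|yV|\gtrsim1$. Since $\mathbb E|yV|=\mathbb E[yV]+2\mathbb E(yV)_-$, inequality (17) implies $\mathbb E(yV)_-\gtrsim1$. Dividing (17) by this quantity finishes the proof. ∎

**Lemma C.4 (Reweighting a linear form).** *There is an absolute constant $C$ such that, for every rule with factor $K\ge2$ and every linear form with $\|X\|=1$,*
$$\frac1{CK^{2/3}\log K}\le\mathbb E_fX^2\le C\log^2K .$$

*Proof.* Write $X=\sum_ja_jz_j/\sqrt{\lambda_j}$ with $\sum_ja_j^2=1$. Then
$$\mathbb Ee^{\pm X/2}=\prod_j(1-a_j^2/4)^{-1/2}\le2/\sqrt3 .$$
The upper bound follows from $\mathbb E_fX^2\le r^2+K\,\mathbb E[X^2;|X|>r]$ with $r=4\log K$.

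The characteristic function of $X$ is $\varphi(\xi)=\prod_j(1+a_j^2\xi^2)^{-1/2}\le(1+\xi^2)^{-1/2}$. The inequality of Esseen (1966) states that
$$\mathbb P(|X|\le r)\le Cr\int_{|\xi|\le1/r}|\varphi(\xi)|\,d\xi ,$$
and the right side is $O(r\log(e/r))$ for $r\le1$. Now
$$\mathbb Ef\le K\,\mathbb P(|X|\le r)+\mathbb E[fX^2]/r^2 .$$
Divide by $\mathbb E[fX^2]\ge1$ and take $r=K^{-1/3}$. ∎
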